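\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{N-1}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\img}{\mathbf{i}}
\newcommand{\txt}{\mathbf{t}}
\newcommand{\code}{\mathrm{code}}
\newcommand{\mi}{m_{\mathrm{ideal}}}

\title{The Sharp Depth Law of Recursive Binding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A recursive role-binding code stores a $b$-ary tree of depth $D$ in one unit vector of $\R^N$. Lo showed that, without crosstalk, swapping two leaves produces a margin of exactly $2b^{-D}$. His finite-dimension theorem has relative error of order $\sqrt{b^D/N}$, up to logarithms, and rests on an unproved concentration estimate. We remove that assumption and determine how far the law extends.
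\emph{Error}: the relative error is $O(\sqrt{D/N})$, with a constant independent of $b$, for fresh roles and for every unaliased edit under shared roles.
\emph{Sharpness}: the error obeys a central limit theorem at this scale, and the margin has an explicit non-degenerate limit when $D$ is proportional to $N$. The law holds for a given replacement iff $D=o(N)$, and for all minimal edits at once iff $D=o(\sqrt N)$.
\emph{Ceiling}: under Gaussian embedding noise the code resolves a swap down to depth $\log_bN+O(1)$, twice the depth given by a fixed margin floor. Retrieval among all trees succeeds down to depth $\log_b(N/\log N)+O(1)$, and no dual encoder exceeds this by more than a constant number of levels.
\end{abstract}

\section{Introduction}

A \emph{dual encoder} compares an image with a caption through the inner product of two unit vectors. To tell a caption from a rearrangement of its words, the vectors must record which word fills which role. For nested structures the classical method is to bind each constituent to a role vector, add, normalize, and repeat up the tree \cite{plate,kanerva}. Each level dilutes the contribution of a leaf, so deep edits become hard to see.

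Lo \cite{lo} made this quantitative. With zero crosstalk, replacing a leaf at depth $D$ gives margin $b^{-D}$ and swapping two leaves gives $2b^{-D}$. In finite dimension, \cite[Theorem~3.3]{lo} bounds the relative error, with probability $1-\eta$, by
\begin{equation}\label{eq:lo}
C'\sqrt{b^D\log(bQD/\eta)/N}\qquad\text{when } N\ge Cb^2D^2\log(bQ/\eta).
\end{equation}
Here $Q\le b^D+1$ is the number of leaf vectors, and roles are redrawn at each level. Remark~L.9 there improves the rate to order $bD/\sqrt N$, up to logarithms. Both bounds are conditional on a high-probability estimate for $\ell_4$ norms \cite[Lemma~L.7]{lo}, which is left as an open problem. To our knowledge they are the strongest earlier statements about this model. The resulting depth ceiling applies only to the recursive class.

We ask what the true finite-dimension error is, and whether another encoder could go deeper. Our contributions are the following.

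\begin{itemize}
\item \textbf{An unconditional law with error $\sqrt{D/N}$} (\S\ref{sec:law}). The factor $b^D$ in \eqref{eq:lo} becomes $D$, and the dimension requirement becomes linear in $D$. The main step shows that the code is sub-Gaussian with one constant for all $b$, $D$ and $N$. At the weaker rate \eqref{eq:lo} we obtain much more than minimal edits: the law holds for all pairs of trees simultaneously.
\item \textbf{The exact range of the law} (\S\ref{sec:sharp}). We identify the limiting distribution of the error, which shows that the rate is optimal. The law fails at depth of order $N$ for a given edit, and at depth of order $\sqrt N$ for the worst edit.
\item \textbf{A tight ceiling for all encoders} (\S\ref{sec:ceiling}). We compute the accuracy of the code on a noisy swap test. For retrieval among all trees, the code matches the information-theoretic limit to within $O(1)$ levels.
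\end{itemize}

Table~\ref{tab:rates} compares the rates. The appendices contain all proofs.

\begin{table}[ht]
\centering\small
\caption{Relative error of the depth law for fixed $b$, fixed failure probability, and $Q=b^D+1$. The two rows from \cite{lo} are conditional.}\label{tab:rates}
\medskip
\begin{tabular}{llll}
\toprule
Result & Edits covered & Error & Applies with error $o(1)$ when\\
\midrule
\cite[Theorem~3.3]{lo} & replace, sibling swap, far swap & $\sqrt{Db^D/N}$ & $Db^D=o(N)$\\
\cite[Remark~L.9]{lo} & one edit of each of these types & $D\sqrt{\log D/N}$ & $D\le cN^{1/3}$\\
\midrule
Theorem~\ref{thm:main}(i) & any one minimal edit & $\sqrt{D/N}$ & $D=o(N)$\\
Theorem~\ref{thm:main}(ii) & all minimal edits of a tree & $D/\sqrt N$ & $D=o(\sqrt N)$\\
Theorem~\ref{thm:all} & all edits of all trees & $\sqrt{Db^D/N}$ & $Db^D=o(N)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup}

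We use the model of \cite{lo}. Take the full $b$-ary tree of depth $D\ge1$, with $b\ge2$ and $n=b^D$ leaves. Leaves have height $0$. The \emph{primitives} $x_1,\dots,x_Q$, where $Q\ge n$, are independent and uniform on $\{\pm N^{-1/2}\}^N$. A \emph{structure} $T$ is an injective map from the leaves to $\{1,\dots,Q\}$. Leaf $\alpha$ has code $x_{T(\alpha)}$, and a node $v$ of height $\ell$ with children $v_1,\dots,v_b$ has code
\[
\code(v)=\frac{\sum_j r_{\ell,j}\odot\code(v_j)}{\norm{\sum_j r_{\ell,j}\odot\code(v_j)}},
\]
where $\odot$ multiplies coordinates. If the sum vanishes, we use its first term as the code. The \emph{roles} $r_{\ell,j}$ are uniform on $\{\pm1\}^N$ and independent of the primitives. In the \emph{fresh} scheme they are all independent. In the \emph{shared} scheme $r_{\ell,j}=r_j$, with $r_1,\dots,r_b$ independent.

Write $\code(T)$ for the root code. For $T\ne T'$, the \emph{margin} and its ideal value are
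\[
m=1-\ip{\code(T)}{\code(T')},\qquad \mi=b^{-D}\,\#\{\alpha:T(\alpha)\ne T'(\alpha)\}.
\]
A \emph{replacement} gives one leaf an unused primitive. A \emph{swap} exchanges the primitives of any two leaves; their lowest common ancestor is its \emph{junction}. Under shared roles, a swap is \emph{aliased} if each $r_j$ occurs with the same parity on the two leaf-to-root paths. The law is false for such swaps \cite[Proposition~3.5]{lo}. A \emph{minimal edit} is a replacement or an unaliased swap. Under fresh roles no swap is aliased.

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $\eta\in(0,\frac12]$.

\section{The depth law in finite dimension}\label{sec:law}

The difficulty is the repeated normalization. It couples all coordinates, and a small loss at each level could compound into a code concentrated on a few of them. This does not happen.

\begin{theorem}[Crosstalk does not accumulate; Appendix~\ref{app:subg}]\label{thm:subg}
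There is an absolute constant $K$ such that, for all $b,D,N$, either role scheme, and every structure $T$,
\[
\E\exp\ip{\theta}{\code(T)}\le\exp\bigl(K\norm\theta^2/(2N)\bigr)\qquad\text{for all }\theta\in\R^N.
\]
\end{theorem}

Symmetry fixes the variance in every direction at exactly $1/N$, so normalization can inflate only the higher moments. Pooling independent children pulls those back towards their Gaussian values. The proof shows that this gain covers the loss.

\begin{theorem}[Finite dimension; Appendix~\ref{app:law}]\label{thm:main}
Fix a structure $T$ and either role scheme.
\begin{itemize}
\item[(i)] Fix a minimal edit of $T$. If $N\ge CD\log(1/\eta)$, then with probability at least $1-\eta$,
\[
\Bigl|\frac{m}{\mi}-1\Bigr|\le C\sqrt{\frac{D\log(1/\eta)}{N}}.
\]
\item[(ii)] If $N\ge CD\log(Q/\eta)$, then with probability at least $1-\eta$, all minimal edits of $T$ satisfy $|m/\mi-1|\le C\sqrt{D\log(Q/\eta)/N}$.
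\end{itemize}
\end{theorem}

Part (ii) implies \eqref{eq:lo} for every replacement and swap, with no assumption. The improvement in rate comes from cancellation. Each level multiplies the discrepancy by $e^X/b$, where $X$ has size $N^{-1/2}$ but conditional mean only $O(N^{-2})$. The errors therefore add as a martingale. The $\ell_4$ estimate of \cite{lo} is not needed.

In the range where \eqref{eq:lo} is informative, the restriction to minimal edits can also be dropped.

\begin{theorem}[All edits of all trees; Appendix~\ref{app:all}]\label{thm:all}
Use fresh roles and let $N\ge Cb^D\log(Q/\eta)$. With probability at least $1-\eta$, all pairs of distinct structures satisfy
\[
\Bigl|\frac{m}{\mi}-1\Bigr|\le C\sqrt{\frac{b^D\log(Q/\eta)}{N}}.
\]
Conversely, if any map from structures to $\Sph$ has $m\ge\mi/2$ for all pairs, then $N\ge\frac1{12}b^D\log Q$.
\end{theorem}

\section{Where the law stops holding}\label{sec:sharp}

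In this section $b$ is fixed, $D,N\to\infty$, and either role scheme is allowed. Put
\[
\sigma^2=2(b-1)/b.
\]

\begin{theorem}[Fluctuations; Appendix~\ref{app:sharp}]\label{thm:clt}
Consider a replacement, and set $\varphi=0$, or an unaliased swap whose junction height $h$ satisfies $h/D\to\varphi\in[0,1]$. Let $\gamma_0,\gamma_1,\gamma_2$ be independent standard Gaussians.
\begin{itemize}
\item[(i)] If $D/N\to0$, then $\sqrt{N/D}\,(m/\mi-1)$ converges in law to $\sigma\sqrt{1-\varphi/2}\;\gamma_0$.
\item[(ii)] If $D/N\to\tau\in(0,\infty)$, then $m/\mi$ converges in law to
\[
e^{\sigma\sqrt{(1-\varphi)\tau}\,\gamma_0}\cdot\tfrac12\bigl(e^{\sigma\sqrt{\varphi\tau}\,\gamma_1}+e^{\sigma\sqrt{\varphi\tau}\,\gamma_2}\bigr).
\]
\item[(iii)] For a replacement, $m/\mi\to1$ in probability iff $D=o(N)$.
\end{itemize}
\end{theorem}

Thus the rate in Theorem~\ref{thm:main}(i) is optimal. The relative spread, which looks roughly flat in the simulations of \cite{lo} at $D\le10$, grows like $\sqrt D$. Sibling swaps ($\varphi=0$) and far swaps ($\varphi=1$) have the same ideal margin, but the limiting variance for a far swap is half as large.

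The worst edit of a tree leaves the law much earlier.

\begin{theorem}[The worst edit; Appendix~\ref{app:sharp}]\label{thm:worst}
Let $Q=b^D+1$ and fix $T$. If $D=o(N)$, then with probability tending to one, some replacement has $m/\mi\le e^{-cD/\sqrt N}$ and another has $m/\mi\ge e^{cD/\sqrt N}$. Consequently, with no restriction on $D/N$, the maximum of $|m/\mi-1|$ over all minimal edits tends to $0$ in probability iff $D=o(\sqrt N)$.
\end{theorem}

\section{The depth ceiling, for the code and for every encoder}\label{sec:ceiling}

Lo calls a depth resolvable when the margin exceeds a floor of order $N^{-1/2}$. This gives the ceiling $\frac12\log_bN+O(1)$ \cite[Corollary~3.4]{lo}, which Theorem~\ref{thm:main} makes unconditional. Such a floor is appropriate when the two scores receive independent noise. If the noise is in the image embedding, two nearby captions receive almost the same noise, and most of it cancels.

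To model the second case, let a \emph{placement} be any pair of maps $\img,\txt$ from structures to $\Sph$. The observed image vector is
\[
I=\img(T)+\nu N^{-1/2}\zeta,\qquad \zeta\text{ an independent standard Gaussian vector},
\]
and a candidate $T'$ gets the score $\ip{I}{\txt(T')}$. Each score has noise $\nu/\sqrt N$, the order of Lo's floor. The recursive code is the placement $\img=\txt=\code$. Let $\Phi$ be the standard normal distribution function.

\begin{corollary}[Swap accuracy; Appendix~\ref{app:all}]\label{cor:swap}
For the recursive code and any unaliased swap $T'$ of $T$, the probability over code and noise that $T$ outscores $T'$ differs from
\[
\Phi\bigl(\nu^{-1}\sqrt{N/b^D}\,\bigr)
\]
by at most $C\sqrt{D/N}$.
\end{corollary}

For fixed $\nu$, accuracy therefore falls from near one to near chance at depth $\log_bN+O(1)$. The transition lies where the bound \eqref{eq:lo} is vacuous.

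The stronger task is \emph{retrieval}: $T$ must outscore every other structure. The retrieval accuracy of a placement is its success probability for a uniformly random $T$.

\begin{theorem}[The ceiling for all encoders; Appendix~\ref{app:all}]\label{thm:ceiling}
\leavevmode
\begin{itemize}
\item[(i)] Let $\nu\ge1$ and $N\ge C\nu^2b^D\log(Q/\eta)$. With probability at least $1-\eta$, the recursive code with fresh roles retrieves each structure with probability at least $1-\eta$ over the noise.
\item[(ii)] For every $\nu>0$, every placement has retrieval accuracy at most
\[
\frac{N\log(1+\nu^{-2})+2\log2}{b^D\log Q}.
\]
\end{itemize}
Hence, for fixed $b$ and $\nu\ge1$ and with $Q=b^D+1$, the largest depth with retrieval accuracy at least $0.9$ is
\[
D^*=\log_b(N/\log N)+O(1),
\]
both for the recursive code (on average over its draw) and for the best placement.
\end{theorem}

Part (ii) is the classical converse for the Gaussian channel. The new part is that the recursive code attains it up to a constant factor in dimension.

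\section{Related work}

The model, the ideal law, the aliasing obstruction, and the strategy of following an edit up the tree are due to Lo \cite{lo}. Flat superpositions are well understood. Plate \cite{plate} and Frady, Kleyko and Sommer \cite{frady} give signal-to-noise analyses in which capacity is proportional to dimension, the scale found in Corollary~\ref{cor:swap}. Thomas, Dasgupta and Rosing \cite{thomas} and Clarkson, Ubaru and Yang \cite{cuy} prove non-asymptotic bounds for bundles of bindings. The latter also show exponential decay with depth under majority bundling, which is a different pooling rule.

Theorem~\ref{thm:ceiling}(i) is a nested analogue, with unoptimized constants, of the sparse superposition codes of Barron and Joseph \cite{bj}. Their relevance to vector-symbolic decoding is noted in \cite{kleyko}. Bangachev, Bresler, Kogan and Polyanskiy \cite{bbkp} find the dimension needed for optimal margins in flat top-$k$ retrieval.

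Three ideas come from elsewhere. Log-normal limits when depth is proportional to width are known for products of random matrices \cite{hn}; Theorem~\ref{thm:clt} is a counterpart for normalized trees. Theorem~\ref{thm:worst} uses the two-copy inequality of Dekking and Host \cite{dh} for branching random walks, here with dependent increments. Theorem~\ref{thm:all} uses the standard net proof of restricted isometry \cite{bddw}.

\section{Discussion}

\paragraph{What the results support.} Crosstalk changes the margin of a given edit very little until the depth is comparable to the dimension. Under embedding noise, decisions fail exponentially earlier. For retrieval that failure is forced by the information content of the tree, so no other single-vector encoder gains more than a constant number of levels.

\paragraph{Limitations.} As in \cite{lo}, the tree is full and its leaves carry distinct random primitives. Repeated words and learned codebooks are covered only by the converse bounds. For Theorem~\ref{thm:all} we show that the dimension requirement is optimal, but not that the error rate is. Gaussian noise is a modelling choice, and retrieval is by exhaustive comparison. We make no empirical claims and do not address the throttle and frontier theorems of \cite{lo}.

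\appendix
\part*{Appendix}

\section{Notation and preliminaries}\label{app:prelim}

\subsection{Standard tools}

We use the Hoeffding and Paley--Zygmund inequalities, the equivalence of the tail, moment and exponential forms of sub-Gaussianity \cite[Chapter~2]{versh}, and the following facts.
\begin{itemize}
\item \emph{Bernstein} \cite[Chapter~2]{versh}. If $\zeta_1,\dots,\zeta_N$ are i.i.d., $\E\zeta_1^2=1$, and $\norm{\zeta_1}_{L^p}\le C\sqrt p$ for all $p\ge1$, then $\Pr(|N^{-1}\sum\zeta_i^2-1|>\varepsilon)\le2e^{-cN\varepsilon^2}$ for $0<\varepsilon\le1$.
\item \emph{Nets} \cite[Chapter~4]{versh}. There is a set of at most $9^k$ unit vectors $a\in\R^k$ such that $\norm B\le2\max_a|\ip{Ba}{a}|$ for every symmetric $k\times k$ matrix $B$.
\item \emph{Martingale CLT} \cite[Chapter~3]{hh}. Suppose the sum of conditional variances of a martingale difference array tends in probability to a constant $\sigma^2$, and the sum of fourth moments tends to $0$. Then the row sums converge in law to $\mathcal N(0,\sigma^2)$.
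\item \emph{Fano and Gaussian capacity} \cite{ct}. Encode a uniform message from a set of size $M\ge2$ as a unit vector of $\R^N$, and add noise $\nu N^{-1/2}\zeta$. Every decoder succeeds with probability at most $(\frac N2\log(1+\nu^{-2})+\log2)/\log M$.
\end{itemize}

\subsection{Removing the roles}

Let $R_v$ be the coordinatewise product of the roles on the path from $v$ to the root, and put $z_v=R_v\odot\code(v)$. The root code is unchanged, and
\[
z_v=P_v/\norm{P_v},\qquad P_v=\textstyle\sum_jz_{v_j},
\]
with $z_v=z_{v_1}$ if $P_v=0$. Given the roles, the leaf vectors $z_\alpha=R_\alpha\odot x_{T(\alpha)}$ are i.i.d.\ uniform. They are therefore also independent of the roles.

It follows that disjoint subtrees are independent, and that the law of $z_v$ depends only on the height $\ell$ of $v$. Let $Z_\ell$ have this law. The recursion commutes with signed permutations of the coordinates, so
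\begin{equation}\label{eq:iso}
Z_\ell\overset{d}{=}-Z_\ell,\qquad \E Z_\ell Z_\ell^{\top}=\mathrm{Id}/N.
\end{equation}
Write $W_v=\norm{P_v}^2/b-1$. Primes refer to the edited structure, and $g_v=1-\ip{z_v}{z'_v}=\frac12\norm{z_v-z'_v}^2$ is the \emph{deficit} at $v$.

\begin{lemma}[Form of an edit]\label{lem:omega}
For a fixed minimal edit there is a uniform $\omega\in\{\pm1\}^N$, independent of all the original leaf vectors, such that $z'_\alpha=\omega\odot z_\alpha$ at each edited leaf $\alpha$.
\end{lemma}
\begin{proof}
For a replacement by $x_q$, take $\omega=Nx_{T(\alpha)}\odot x_q$. For a swap of $\alpha$ and $\beta$, take
\[
\omega=Nx_{T(\alpha)}\odot x_{T(\beta)}=(R_\alpha\odot R_\beta)\odot(Nz_\alpha\odot z_\beta).
\]
Since the swap is unaliased, $R_\alpha\odot R_\beta$ reduces to a nonempty product of independent roles. It is thus uniform and independent of the leaf vectors.
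\end{proof}

The deficit at an edited leaf is $g_0=1-N^{-1}\sum_i\omega_i$. Hoeffding's inequality gives
\begin{equation}\label{eq:base}
\Pr\bigl(|g_0-1|>\sqrt{2t/N}\bigr)\le2e^{-t}.
\end{equation}
Finally, for nonzero vectors $P,P'$ with norms $p,p'$, expanding the squares gives
\begin{equation}\label{eq:identity}
1-\ip{P/p}{P'/p'}=\frac{\norm{P-P'}^2-(p-p')^2}{2pp'}.
\end{equation}

\section{Crosstalk does not accumulate}\label{app:subg}

\begin{lemma}[Norm of a pooled sum]\label{lem:pool}
Let $\varepsilon,\mu>0$, and let $Y_1,\dots,Y_b$ be independent vectors of norm at most $1$. Suppose that, for each $j\ge2$,
\[
\E e^{\ip\theta{Y_j}}\le e^{K\norm\theta^2/(2N)}\qquad\text{whenever }\norm\theta\le2\mu\sqrt{(1+\varepsilon)/b}.
\]
Then $W=\frac2b\sum_{i<j}\ip{Y_i}{Y_j}$ satisfies
\[
\Pr(|W|>\varepsilon)\le2\exp\bigl(-\mu\varepsilon+2K(1+\varepsilon)\mu^2/N\bigr).
\]
\end{lemma}
\begin{proof}
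Let $W^{(k)}=\frac2b\sum_{i<j\le k}\ip{Y_i}{Y_j}$. Stop at the first $k$ with $|W^{(k)}|>\varepsilon$, or at $k=b$. Before stopping,
\[
\norm{Y_1+\dots+Y_k}^2\le k+bW^{(k)}\le b(1+\varepsilon).
\]
The next increment of $\pm\mu W^{(k)}$ is then $\ip\theta{Y_{k+1}}$, where $\theta$ is determined by the past and lies in the allowed range. Its conditional exponential moment is at most $\exp(2K(1+\varepsilon)\mu^2/(bN))$. Multiply over at most $b$ steps, and apply Markov's inequality to the stopped value for each sign.
\end{proof}

The lemma requires no exponential bound on $Y_1$. This lets a node tolerate one bad child.

\begin{proof}[Proof of Theorem~\ref{thm:subg}]
Choose an absolute constant $A\ge40$ such that
\begin{equation}\label{eq:A}
6t^{-2}e^{-(A/8-4)t^2}\le\frac{t}{4(1+t)^2}\qquad\text{for all }t\ge\tfrac14.
\end{equation}
Put $a=\min\{10^{-5},1/(32A)\}$ and $\Lambda=aN$. We may assume that $N\ge N_0$ for a large absolute $N_0$. Indeed, for $N<N_0$, symmetry and $\cosh s\le e^{s^2/2}$ give the theorem with $K=N_0$.

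For $0\le s\le\Lambda$, write $t=s/\sqrt N$ and
\[
M_\ell(s)=\sup_{\norm u=1}\E\cosh\bigl(s\ip{Z_\ell}{u}\bigr),\qquad
\psi(s)=2+\frac t{1+t}+\frac s\Lambda.
\]
The function $\psi$ is increasing, with values in $[2,4]$. Call an internal node \emph{short} if $W_v<-1/9$. We prove by induction on $\ell$:
\begin{itemize}
\item[$(S_\ell)$] a node of height $\ell\ge1$ is short with probability at most $e^{-2\Lambda}$;
\item[$(G_\ell)$] $M_\ell(s)\le\exp(\psi(s)t^2/2)$ for $0\le s\le\Lambda$.
\end{itemize}
At a leaf, $M_0(s)\le e^{t^2/2}$ for all $s\ge0$. Now assume both statements below height $\ell$.

\medskip\noindent\emph{Step 1: proof of $(S_\ell)$.}
We use Lemma~\ref{lem:pool} with $\varepsilon=1/9$, $\mu=36\Lambda$ and $K=21$. It suffices to have its hypothesis for $\norm\theta\le76\Lambda/\sqrt b$, and its conclusion is the bound
\begin{equation}\label{eq:short}
2\exp(-4\Lambda+60480\,a\Lambda)\le2e^{-3\Lambda}.
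\end{equation}
If $b\ge76^2$, the hypothesis follows from $(G_{\ell-1})$, and $(S_\ell)$ holds for large $N_0$.

Suppose $b<76^2$. For a node $v$ of height less than $\ell$, set $Y_v^k=0$ if some node of its subtree at distance less than $k$ from $v$ is short. Otherwise set $Y_v^k=z_v$. This vector is symmetric, since negating all leaves negates it. We claim that
\begin{equation}\label{eq:trunc}
\E e^{\ip\theta{Y_v^k}}\le\exp\bigl(2(9/8)^k\norm\theta^2/N\bigr)\qquad\text{for }\norm\theta\le(4/3)^k\Lambda.
\end{equation}
This holds at leaves, and it holds for $k=0$ by the induction hypothesis. In the remaining case, if $Y_v^k\ne0$, then $v$ is not short and $Y_{v_j}^{k-1}=z_{v_j}$ for every child. Hence, always,
\[
|\ip\theta{Y_v^k}|\le\sqrt{9/(8b)}\;\Bigl|\sum_j\ip\theta{Y_{v_j}^{k-1}}\Bigr|.
\]
Take $\E\cosh$ of both sides. The summands are independent and symmetric, and $\sqrt{9/(8b)}\le3/4$. So \eqref{eq:trunc} follows by induction on $k$.

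Take $k=14$, for which $(4/3)^{14}>76/\sqrt2$ and $4(9/8)^{14}<21$. Let $v$ have height $\ell$, and call a child \emph{spoiled} if $Y_{v_j}^{14}\ne z_{v_j}$. Children are spoiled independently, each with probability at most $b^{14}e^{-2\Lambda}$. So two or more are spoiled with probability at most $b^{30}e^{-4\Lambda}$.

Otherwise there is an $i$ such that $W_v$ equals the variable $W$ of Lemma~\ref{lem:pool} for the family $z_{v_i}$, $(Y_{v_j}^{14})_{j\ne i}$. For each fixed $i$ this family is independent, and \eqref{eq:short} applies with $z_{v_i}$ listed first. Therefore
\[
\Pr(v\text{ is short})\le b^{30}e^{-4\Lambda}+2be^{-3\Lambda}\le e^{-2\Lambda},
\]
because $b<76^2$ and $N_0$ is large.

\medskip\noindent\emph{Step 2: proof of $(G_\ell)$ for $t\ge1/4$.}
Let $v$ have height $\ell$. Put $S=P_v/\sqrt b$ and $\varepsilon=As/N\le1/32$. Split $\E\cosh(s\ip{z_v}u)$ according to the value of $W_v$.

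The event $W_v\ge-\varepsilon$ contributes at most
\[
\E\cosh\frac{s\ip Su}{\sqrt{1-\varepsilon}}
\le M_{\ell-1}\Bigl(\frac{s}{\sqrt{b(1-\varepsilon)}}\Bigr)^b
\le\exp\frac{\psi(3s/4)\,t^2}{2(1-\varepsilon)}.
\]

On the event $-1/9\le W_v<-\varepsilon$, the integrand is at most $\cosh(\sqrt{9/8}\,s\ip Su)$. Since $(\cosh x)^{4/3}\le\cosh(4x/3)$, the $4/3$-th moment of this bound is at most $M_{\ell-1}(s\sqrt{2/b})^b\le e^{4t^2}$. Lemma~\ref{lem:pool}, with $\mu=s/2$ and $K=4$, bounds the probability of the event by $2e^{-(A/2-4)t^2}$. By H\"older's inequality the contribution is at most $2e^{-(A/8-4)t^2}$.

By $(S_\ell)$, the event $W_v<-1/9$ contributes at most $e^{s-2\Lambda}\le e^{-s}\le e^{-At^2}$, since $s\ge t^2/a$.

Add the three bounds. Using $\log(e^x+y)\le x+y$ for $x,y\ge0$, and $(1-\varepsilon)^{-1}\le1+2\varepsilon$, we get
\[
\frac2{t^2}\log M_\ell(s)\le\psi(3s/4)+8\varepsilon+6t^{-2}e^{-(A/8-4)t^2}.
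\]
On the other hand,
\[
\psi(s)-\psi(3s/4)\ge\frac s{4\Lambda}+\frac{t}{4(1+t)^2}.
\]
Now $8\varepsilon=8Aas/\Lambda\le s/(4\Lambda)$ and \eqref{eq:A} give the claim.

\medskip\noindent\emph{Step 3: proof of $(G_\ell)$ for $t<1/4$.}
Let $\xi=\sqrt N\ip{Z_\ell}u$. By \eqref{eq:iso}, $\E\xi^2=1$. Since $\sqrt N\le\Lambda$, Step~2 gives $\E\cosh\xi\le e^2$. Comparing power series,
\[
\E\cosh(t\xi)\le1+t^2/2+(e^2-\tfrac32)t^4\le1+t^2\le e^{\psi(s)t^2/2}.
\]

This closes the induction. For $s>\Lambda$, trivially $M_\ell(s)\le e^s\le e^{s^2/(aN)}$. The theorem follows with $K=\max\{N_0,2/a\}$.
\end{proof}

We may now optimize over $\mu$ in Lemma~\ref{lem:pool}. If $Y_2,\dots,Y_b$ are independent copies of $Z_\ell$, then conditionally on any unit vector $Y_1$,
\begin{equation}\label{eq:Wtail}
\Pr(|W|>\varepsilon)\le2\exp\Bigl(-\frac{N\varepsilon^2}{8K(1+\varepsilon)}\Bigr)\quad(\varepsilon>0),
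\qquad\text{and so}\quad \E W^4\le C/N^2.
\end{equation}

\section{The finite-dimension law}\label{app:law}

\subsection{One level}

Fix unit vectors $y,y'$ with deficit $g$. Their \emph{direction} is $u=(y-y')/\norm{y-y'}$, or a fixed unit vector if $y=y'$. Let $w=Y_2+\dots+Y_b$ be a sum of independent copies of $Z_\ell$, and put
\[
W=\frac{\norm{y+w}^2}b-1,\quad W'=\frac{\norm{y'+w}^2}b-1,\quad V=\frac{\ip uw}{\sqrt b},\quad \rho^2=W^2+W'^2+V^2.
\]
By Theorem~\ref{thm:subg} and \eqref{eq:Wtail},
\begin{equation}\label{eq:rho}
\Pr(\rho>s)\le6e^{-cNs^2}\ \ (0<s\le1),\qquad \E\rho^4\le C/N^2,\qquad \norm V_{L^p}\le C\sqrt{p/N}\ \ (p\ge1).
\end{equation}
Define $X=0$ if $\rho>1/2$, and otherwise
\[
X=-\tfrac12\log(1+W)-\tfrac12\log(1+W')+\log\Bigl(1-\frac{4V^2}{(\sqrt{1+W}+\sqrt{1+W'})^2}\Bigr).
\]

\begin{lemma}[One-level multiplier]\label{lem:step}
If $\rho\le1/2$, the normalizations of $y+w$ and $y'+w$ have deficit exactly $ge^X/b$. Moreover, $\E W=0$, $\E W^2=\sigma^2/N$, and
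\[
|X|\le C\min(\rho,1),\qquad |X+W|\le C(\sqrt g\,\rho+\rho^2),\qquad |\E X|\le C/N^2.
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:identity} to $P=y+w$ and $P'=y'+w$. Here $\norm{P-P'}^2=2g$ and
\[
p^2-p'^2=2\ip{y-y'}w=2\sqrt{2gb}\,V.
\]
This gives the first claim, and also $|W-W'|\le2\sqrt g\,|V|$.

On the ball $\rho\le1/2$, the argument of each logarithm is at least $1/2$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
X=-\frac{W+W'}2+\frac{W^2+W'^2}4-V^2-\frac{W^3+W'^3}6+\frac{V^2(W+W')}2+O(\rho^4).
\end{equation}
This also holds for $\rho>1/2$, where every term is $O(\rho^4)$. In the same way $X=-\frac12(W+W')+O(\rho^2)$ everywhere. The two pointwise bounds follow.

For the moments, write $Y_1=y$, so that $W=\frac2b\sum_{i<j}\ip{Y_i}{Y_j}$. By symmetry, a product of inner products has mean zero unless each random $Y_j$ occurs an even number of times. Thus $\E W=0$. In $W^2$ only squares survive, and in $W^3$ only the triangles $\ip{Y_i}{Y_j}\ip{Y_j}{Y_k}\ip{Y_k}{Y_i}$. In $V^2W$ only the terms $\ip u{Y_i}\ip{Y_i}{Y_j}\ip{Y_j}u$ with $i,j\ge2$ survive. By \eqref{eq:iso}, each square has mean $1/N$ and each triple product has mean $1/N^2$. Counting terms,
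\[
\E W^2=\frac{2(b-1)}{bN},\quad \E V^2=\frac{b-1}{bN},\quad 0\le\E W^3\le\frac8{N^2},\quad 0\le\E V^2W\le\frac2{N^2}.
\]
The same holds for $W'$. The quadratic terms of \eqref{eq:taylor} therefore cancel in expectation, and the rest has mean $O(N^{-2})$.
\end{proof}

\subsection{Along a path}

A \emph{segment} of length $L\ge0$ is a chain of $L$ consecutive nodes, each with exactly one child affected by the edit. It starts from a pair $(y_0,y'_0)$. Step $i$ adds to both vectors the sum of $b-1$ unaffected siblings, which is independent of the past, and normalizes to give $(y_i,y'_i)$. Let $g_i$ and $u_i$ be the deficit and direction of this pair. Let $W_i,V_i,\rho_i,X_i$ be the variables of step $i$, and put $\Sigma=\sum_{i=1}^LX_i$.

Fix an absolute $\rho_*\in(0,\frac12]$ such that $\rho\le\rho_*$ implies $|X|\le\log(4/3)$. Call the segment \emph{regular} if every $\rho_i\le\rho_*$. By Lemma~\ref{lem:step}, a regular segment satisfies
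\begin{equation}\label{eq:product}
g_L=g_0\,b^{-L}e^{\Sigma},\qquad g_i\le2(2/3)^i.
\end{equation}

\begin{proposition}[Segments]\label{prop:path}
The following hold conditionally on the starting pair, uniformly in that pair and its height.
\begin{itemize}
\item[(i)] The segment is regular with probability at least $1-6Le^{-cN}$.
\item[(ii)] $\Pr\bigl(|\Sigma|>C\sqrt{Lt/N}+CL/N^2\bigr)\le2e^{-t}$ for $t>0$.
\item[(iii)] If $b$ is fixed, $L,N\to\infty$ and $L=O(N)$, then $\sqrt{N/L}\,\Sigma$ converges in law to $\mathcal N(0,\sigma^2)$.
\end{itemize}
\end{proposition}
\begin{proof}
Part (i) follows from \eqref{eq:rho} and a union bound. By Lemma~\ref{lem:step} and \eqref{eq:rho}, given the past, $X_i$ has mean $O(N^{-2})$, and its centred version is sub-Gaussian with variance proxy $C/N$. Multiplying the conditional exponential moments gives (ii).

For (iii), the bound on $|X+W|$ shows that the conditional variance of $X_i$ is
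\[
\sigma^2/N+O\bigl(\sqrt{g_{i-1}}/N+N^{-3/2}\bigr).
\]
With probability tending to one the segment is regular, and then $\sum_i\sqrt{g_i}\le C$. So $N/L$ times the sum of conditional variances tends to $\sigma^2$ in probability. The fourth moments of the centred, rescaled increments sum to $O(1/L)$. The rescaled drift is $O(\sqrt L\,N^{-3/2})$. The martingale CLT therefore applies. It applies along every sequence of starting pairs and heights, which gives the uniformity.
\end{proof}

\subsection{The junction of a swap}

A replacement consists of one segment of length $D$. Now consider an unaliased swap of $\alpha$ and $\beta$, with junction $v$ at height $h$. It consists of two segments of length $h-1$ (the \emph{branches}), the junction, and one segment of length $D-h$ (the \emph{trunk}).

Let $(z_1,z'_1)$ and $(z_2,z'_2)$ be the pairs at the tops of the branches. Put $\delta_j=z_j-z'_j$, let $u^{(j)}$ be the directions, and let $G$ be the sum of the two deficits. The branches are dependent, since both involve $\omega$. However, Lemma~\ref{lem:omega} shows that any three of $z_\alpha,z'_\alpha,z_\beta,z'_\beta$ are independent. Consequently:
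\begin{quote}
$(*)$\quad Each single vector $y_i$ or $y'_i$ on one branch has the law of $Z_i$ and is independent of the whole of the other branch.
\end{quote}

\begin{lemma}[Junction]\label{lem:junction}
We can write $g_v=(1+J)G/b$, where:
\begin{itemize}
\item[(i)] if $t\ge1$ and $N\ge Cht$, then $|J|\le C\sqrt{ht/N}$ with probability at least $1-Ce^{-t}$;
\item[(ii)] as $N\to\infty$, $\sqrt N\,J$ is bounded in probability, uniformly in $h$.
\end{itemize}
\end{lemma}
\begin{proof}
If $G=0$ then $g_v=0$, and we take $J=0$. Put $\Gamma=|\ip{u^{(1)}}{u^{(2)}}|$ if both $\delta_j$ are nonzero, and $\Gamma=0$ otherwise. Let $w$ be the sum of the other $b-2$ children, and define
\[
U_1=\ip{u^{(1)}}{z_2+z'_2+2w}/\sqrt b,\qquad U_2=\ip{u^{(2)}}{z_1+z'_1+2w}/\sqrt b.
\]
By $(*)$ and Theorem~\ref{thm:subg}, each $U_j$ is a sum of three sub-Gaussian variables with variance proxy $C/N$. Since $\delta_j\perp z_j+z'_j$,
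\[
\norm{P_v}^2-\norm{P'_v}^2=\sqrt b\,\bigl(\norm{\delta_1}U_1+\norm{\delta_2}U_2\bigr),\qquad
\bigl|\norm{P_v-P'_v}^2-2G\bigr|\le2G\Gamma.
\]
When $|W_v|,|W'_v|\le1/2$, identity \eqref{eq:identity} now gives
\[
|J|\le C\bigl(|W_v|+|W'_v|+U_1^2+U_2^2+\Gamma\bigr).
\]
Both $W_v$ and $W'_v$ satisfy \eqref{eq:Wtail}. It remains to prove (i) and (ii) for $\Gamma$.

\emph{(i)} We follow the first branch and test its direction against $u^{(2)}$. By \eqref{eq:base} and Proposition~\ref{prop:path}(i), outside an event of probability $Ce^{-t}$ this branch is regular and has $g_0\ge1/2$. Assume this. At step $i$, let $p,p'$ be the two norms before normalization. Then
\[
y_{i-1}-y'_{i-1}=py_i-p'y'_i=\tfrac{p+p'}2(y_i-y'_i)+\tfrac{p-p'}2(y_i+y'_i).
\]
Dividing by the norm of the left side gives an orthogonal decomposition
\[
u_{i-1}=a_iu_i+c_i(y_i+y'_i),\qquad a_i\in[0,1],\qquad c_i=\frac{\sqrt b\,V_i}{p+p'}.
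\]
Here $|c_i|\le|V_i|$ and $1-a_i\le1-a_i^2\le4V_i^2$. Also $\norm{y_0-y'_0}\ge1$. Telescoping,
\[
\Gamma\le|\ip{y_0}{u^{(2)}}|+|\ip{y'_0}{u^{(2)}}|+\sum_{i=1}^{h-1}\Bigl(4V_i^2+|V_i|\,|\ip{y_i+y'_i}{u^{(2)}}|\Bigr).
\]
We bound the right side without conditioning on the event above. By $(*)$, Theorem~\ref{thm:subg} and \eqref{eq:rho}, each inner product and each $V_i$ has $L^{2t}$ norm at most $C\sqrt{t/N}$. By Cauchy--Schwarz and Minkowski, the right side has $L^t$ norm at most $C(\sqrt{t/N}+ht/N)\le C\sqrt{ht/N}$. Markov's inequality finishes the proof of (i).

\emph{(ii)} Given $\omega$, the two branches are independent. The conditional law of $\delta_1$ is invariant under sign changes of coordinates, and under permutations that preserve $\omega$. Hence the matrix
\[
\E\bigl[u^{(1)}u^{(1)\top}\mathbf 1_{\delta_1\ne0}\bigm|\omega\bigr]
\]
is diagonal, has trace at most $1$, and has equal diagonal entries within each of the two level sets of $\omega$. Both sets have size at least $N/3$, except with probability $2e^{-N/18}$. Therefore $\E\Gamma^2\le3/N+2e^{-N/18}$.
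\end{proof}

\subsection{Assembling the law}

Let $\Sigma_1,\Sigma_2$ belong to the branches of a swap. Let $\Sigma_0$ belong to its trunk, or to the single segment of a replacement. Let $g_0$ be the leaf deficit, which is the same at both leaves of a swap. When all segments are regular, \eqref{eq:product} gives
\begin{equation}\label{eq:master}
\frac m\mi=
\begin{cases}
g_0\,e^{\Sigma_0}&\text{for a replacement},\\[2pt]
g_0\,(1+J)\,e^{\Sigma_0}\cdot\frac12(e^{\Sigma_1}+e^{\Sigma_2})&\text{for a swap}.
\end{cases}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t\ge1$ and $N\ge CDt$ with $C$ large. Then $De^{-cN}\le e^{-t}$ and $D/N^2\le\sqrt{Dt/N}$. Apply \eqref{eq:base}, Proposition~\ref{prop:path}(i)--(ii) and Lemma~\ref{lem:junction}(i). With probability at least $1-C_1e^{-t}$, for an absolute $C_1\ge2$, all segments are regular and $|g_0-1|$, $|J|$ and each $|\Sigma_j|$ are $O(\sqrt{Dt/N})$. Taking $t=\log(C_1/\eta)$ in \eqref{eq:master} proves (i).

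A structure has at most $\binom n2+n(Q-n)\le Q^2$ minimal edits. Part (ii) follows from (i), with failure probability $\eta/Q^2$, and a union bound.
\end{proof}

\section{Sharpness}\label{app:sharp}

\subsection{A given edit}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
In (i) and (ii) we have $D=O(N)$, so \eqref{eq:master} holds with probability tending to one. By \eqref{eq:base} and Lemma~\ref{lem:junction}(ii), $g_0-1$ and $J$ are $O(N^{-1/2})$ in probability. This is $o(\sqrt{D/N})$.

For a swap, reveal the edited leaves and $\omega$, then the first branch, the second branch, the junction and the trunk. Proposition~\ref{prop:path} applies to each segment conditionally on everything revealed before it. Use its part (iii) for segments of length comparable to $D$, and its part (ii) for segments of length $o(D)$. The conditional limits do not depend on the past, so
\[
\sqrt{N/D}\,(\Sigma_0,\Sigma_1,\Sigma_2)\ \longrightarrow\ \sigma\bigl(\sqrt{1-\varphi}\,\gamma_0,\ \sqrt\varphi\,\gamma_1,\ \sqrt\varphi\,\gamma_2\bigr)
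\]
in law. For a replacement the same holds with $\Sigma_1=\Sigma_2=0$. Substituting in \eqref{eq:master} gives (ii). If $D/N\to0$, linearizing \eqref{eq:master} gives (i), with variance $\sigma^2(1-\varphi+\varphi/4+\varphi/4)$.

In (iii), sufficiency follows from (i). For necessity, suppose that $D\ge\tau N$ along a subsequence, with $\tau>0$. Apply Proposition~\ref{prop:path} to the last $\lceil\tau N\rceil$ levels only. With probability tending to one, $m/\mi=Be^{\Sigma}$, where $B\ge0$ is determined by the lower levels. Given those levels, $\Sigma$ converges in law to $\mathcal N(0,\sigma^2\tau)$, uniformly. Hence $\limsup\Pr(|m/\mi-1|\le\varepsilon)<1$ for small $\varepsilon$.
\end{proof}

\subsection{The worst edit}

For a leaf $\alpha$, let $F_\alpha$ be the sum of $W_v$ over the internal nodes $v$ above $\alpha$.

\begin{lemma}[Extreme paths]\label{lem:brw}
Fix $b$ and let $D\to\infty$. With probability tending to one, $\max_\alpha F_\alpha\ge cD/\sqrt N$ and $\min_\alpha F_\alpha\le-cD/\sqrt N$.
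\end{lemma}
\begin{proof}
We treat the maximum; the same proof applies to $-W_v$. Put $H_\alpha=0$ at leaves, and
\[
H_v=W_v+B_v,\qquad B_v=\max_jH_{v_j}.
\]
At the root, $H_v=\max_\alpha F_\alpha$. Write $H_\ell$ for a copy of $H_v$ at height $\ell$.

Negating all leaves below $v_j$ preserves the joint law and every $H_{v_i}$, but negates $z_{v_j}$. Since $W_v=\frac2b\sum_{i<j}\ip{z_{v_i}}{z_{v_j}}$, it follows that $\E[W_v\mid B_v]=0$. Let $v,\tilde v$ be distinct nodes of height $\ell\ge1$. Conditional Jensen gives $\E|B_v-B_{\tilde v}|\le\E|H_v-H_{\tilde v}|$. Hence
\[
2\,\E|H_v-H_{\tilde v}|\ge\E|W_v-W_{\tilde v}|\ge\E|W_v|\ge\frac{(\E W_v^2)^{3/2}}{(\E W_v^4)^{1/2}}\ge\frac c{\sqrt N}.
\]
As in \cite{dh},
\[
\E H_{\ell+1}\ge\E\max(H_v,H_{\tilde v})=\E H_\ell+\tfrac12\E|H_v-H_{\tilde v}|.
\]
Since $\E H_1=0$, we get $\E H_\ell\ge c(\ell-1)/\sqrt N$.

Along a fixed path the $W_v$ are martingale differences. Since $|W_v|\le b$, \eqref{eq:Wtail} makes them conditionally sub-Gaussian with variance proxy $C_b/N$; subscripts mark dependence on $b$. A union bound gives $\Pr(H_\ell>s)\le b^\ell\exp(-c_bNs^2/\ell)$, so $\E(H_\ell^+)^2\le C_b\ell^2/N$. Paley--Zygmund, applied to $H_\ell^+$, now gives
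\[
\Pr\bigl(H_\ell\ge c\ell/\sqrt N\bigr)\ge c_b>0\qquad(\ell\ge2).
\]

Let $k=\lfloor\sqrt D\rfloor$. The $b^k$ subtrees of height $D-k$ are independent. With probability tending to one, one of them has $H_v\ge c(D-k)/\sqrt N$. Also with probability tending to one, by a union bound, all nodes in the top $k$ levels have $|W_v|\le C_b\sqrt{k/N}$. These levels then change any path sum by at most $C_bk^{3/2}/\sqrt N=o(D/\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Let $D=o(N)$, and let $m_\alpha$ be the margin for replacing leaf $\alpha$. By \eqref{eq:rho}, along its segment the conditional mean of $\exp(cN\min(\rho_i,1)^2)$ is at most $2$, for small enough $c$. So
\[
\Pr\Bigl(\sum_{i=1}^D\min(\rho_i,1)^2>C(D+t)/N\Bigr)\le e^{-t}.
\]
Take $t=2D\log b$ here and in \eqref{eq:base}, and use a union bound over the $b^D$ leaves. With probability tending to one, every leaf has $|g_0-1|=O(\sqrt{D/N})$ and $\sum_i\rho_i^2=O(D/N)=o(1)$. In particular, every segment is regular. Lemma~\ref{lem:step} and \eqref{eq:product} then give, uniformly in $\alpha$,
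\[
\Bigl|\log\frac{m_\alpha}\mi+F_\alpha\Bigr|\le|\log g_0|+C\sum_i\bigl(\sqrt{g_{i-1}}\,\rho_i+\rho_i^2\bigr)=O\bigl(\sqrt{D/N}\bigr)=o\bigl(D/\sqrt N\bigr).
\]
The first assertion follows from Lemma~\ref{lem:brw}.

If $D=o(\sqrt N)$, the maximal error tends to $0$ by Theorem~\ref{thm:main}(ii). Otherwise pass to a subsequence on which $D/\sqrt N$ is bounded away from $0$. If $D=o(N)$ along it, the first assertion applies. If not, Theorem~\ref{thm:clt}(iii) applies.
\end{proof}

\section{All edits, and the ceiling}\label{app:all}

\subsection{All edits of all trees}

\begin{proof}[Proof of the first assertion of Theorem~\ref{thm:all}]
For a leaf $\alpha$ and an index $q$, put $\xi_{\alpha,q}=R_\alpha\odot x_q$. Given $T,T'$ and a node $v$ of height $\ell\ge1$, let $\mathcal A_v$ be the set of pairs $(\alpha,T(\alpha))$ and $(\alpha,T'(\alpha))$ with $\alpha$ below $v$. Then $|\mathcal A_v|\le2b^\ell$. As $v,T,T'$ vary, at most $nQ^{2b^\ell}$ such sets occur at height $\ell$.

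\emph{Near-orthonormality.} Fix one such set and a unit vector $a\in\R^{\mathcal A_v}$. The coordinates of $\sqrt N\sum a_{\alpha,q}\xi_{\alpha,q}$ are i.i.d. They have second moment $1$, because distinct terms are uncorrelated: either their primitives differ, or their leaves $\alpha,\beta$ differ and $R_\alpha\odot R_\beta$ is uniform.

Split the sum into the pairs used by $T$ and the remaining pairs. Within each part the primitives are distinct. So each coordinate is a sum of two Rademacher sums, each with coefficient norm at most $1$, and it is sub-Gaussian with an absolute constant. By Bernstein's inequality and a net, for $\varepsilon\le1$ the bound
\begin{equation}\label{eq:rip}
(1-\varepsilon)\norm a^2\le\Bigl\lVert\sum_{\mathcal A_v}a_{\alpha,q}\xi_{\alpha,q}\Bigr\rVert^2\le(1+\varepsilon)\norm a^2\qquad\text{for all }a
\end{equation}
fails with probability at most $2\cdot9^{2b^\ell}e^{-cN\varepsilon^2}$.

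Take $\varepsilon=\varepsilon_\ell=C_1\sqrt{b^\ell\log(Q/\eta)/N}$. For a large absolute $C_1$, the total failure probability at height $\ell$ is at most $2n(9Q)^{2b^\ell}e^{-cN\varepsilon_\ell^2}\le\eta2^{-\ell}$. So with probability at least $1-\eta$, \eqref{eq:rip} holds for all $v,T,T'$. The hypothesis on $N$ ensures $\varepsilon_D\le1/2$. Also $\sum_\ell\varepsilon_\ell\le4\varepsilon_D$. We work on this event.

\emph{Upper bound.} Suppose that $f_j$ lies in the span of those vectors indexed by $\mathcal A_v$ whose leaf is below $v_j$. Apply \eqref{eq:rip} to each $f_j$ and to their sum. Since $(1+\varepsilon)/(1-\varepsilon)\le e^{3\varepsilon}$ for $\varepsilon\le1/2$,
\[
e^{-3\varepsilon_\ell}\sum_j\norm{f_j}^2\le\Bigl\lVert\sum_jf_j\Bigr\rVert^2\le e^{3\varepsilon_\ell}\sum_j\norm{f_j}^2.
\]
Use this for $f_j=z_{v_j}$, for $f_j=z'_{v_j}$, and for their differences. Then $\norm{P_v}^2$ and $\norm{P'_v}^2$ lie in $[be^{-3\varepsilon_\ell},be^{3\varepsilon_\ell}]$, and \eqref{eq:identity} gives
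\[
g_v\le e^{6\varepsilon_\ell}\,b^{-1}\sum_jg_{v_j}.
\]
A changed leaf has deficit at most $1+\varepsilon_1$, and an unchanged leaf has deficit $0$. Hence $m\le e^{25\varepsilon_D}\mi$.

\emph{Lower bound.} Unrolling the recursion gives $\code(T)=\sum_\alpha a_\alpha\xi_{\alpha,T(\alpha)}$, where $a_\alpha$ is the product of $1/\norm{P_v}$ over the nodes above $\alpha$. So $a_\alpha^2\ge e^{-12\varepsilon_D}/n$, and likewise for $T'$. Suppose $k$ leaves are changed. In the expansion of $\code(T)-\code(T')$, the $2k$ coefficients at these leaves do not cancel. By \eqref{eq:rip} at the root,
\[
2m\ge(1-\varepsilon_D)\cdot2k\,e^{-12\varepsilon_D}/n.
\]
Together the two bounds give $|m/\mi-1|\le C\varepsilon_D$.
\end{proof}

\subsection{Decisions under noise}

Suppose $\img=\txt$, and let $T,T'$ have margin $m>0$. Their score difference is Gaussian with mean $m$ and variance $2m\nu^2/N$. So
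\begin{equation}\label{eq:pair}
\Pr(T\text{ outscores }T')=\Phi\bigl(\nu^{-1}\sqrt{Nm/2}\bigr)\ge1-e^{-Nm/(4\nu^2)}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:swap}]
Since $x\Phi'(x)$ is bounded, $|\Phi(x\sqrt r)-\Phi(x)|\le C\min(1,|r-1|)$ for all $x,r\ge0$. Take $r=m/\mi$ and $x=\nu^{-1}\sqrt{N/b^D}$. By \eqref{eq:pair}, the accuracy given the code is within $C\min(1,|r-1|)$ of $\Phi(x)$. This is also trivially true when $m=0$.

Theorem~\ref{thm:main}(i) gives
\[
\Pr\bigl(\min(1,|r-1|)>C\sqrt{Dt/N}\bigr)\le e^{-t}\qquad\text{for all }t\ge1,
\]
since for large $C$ the event is empty when the hypothesis of that theorem fails. Integrating over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ceiling}]
At most $(nQ)^k\le Q^{2k}$ structures differ from $T$ at exactly $k$ leaves. Suppose $\img=\txt$ and $m\ge\mi/2$ for all pairs. By \eqref{eq:pair}, retrieval of $T$ fails with probability at most
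\begin{equation}\label{eq:union}
\sum_{k\ge1}\Bigl(Q^2e^{-N/(8\nu^2n)}\Bigr)^k.
\end{equation}
Under the hypothesis of (i), the first assertion of Theorem~\ref{thm:all} supplies this margin condition with probability at least $1-\eta$. If also $N\ge32\nu^2n\log(Q/\eta)$, the sum is at most $\eta$. This proves (i).

The number of structures is $Q(Q-1)\cdots(Q-n+1)\ge(Q!)^{n/Q}\ge Q^{n/2}$. Choosing the highest score is a decoder, so Fano's bound from Appendix~\ref{app:prelim} gives (ii).

For fixed $\nu$, both parts place the threshold at $b^D\log Q\asymp N$. With $Q=b^D+1$ and $b$ fixed, this is $D=\log_b(N/\log N)+O(1)$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:all}]
Use the given map as both $\img$ and $\txt$. Put $x=n\log Q/N$ and $\nu^2=1/(32x)$. The sum \eqref{eq:union} is then $\sum_{k\ge1}Q^{-2k}\le1/3$. By Theorem~\ref{thm:ceiling}(ii),
\[
\frac23\le\frac{\log(1+32x)+2\log2}{x}.
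\]
The right side decreases in $x$ and is less than $2/3$ at $x=12$. Hence $x<12$.
\end{proof}

\end{document}
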